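# The exact bit cost of distributed PCA in the Gaussian spiked model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-dimensional principal eigenspace in $\mathbb R^d$ can be estimated from data on $m$ machines by sending $O(mKd)$ numbers. We determine how the optimal error depends on the number of bits, constant included, with no limit on the number of rounds. The setting is the Gaussian spiked model with $m$ and $K$ fixed and local sample sizes proportional to $d\to\infty$. Each machine has $K$ equal spikes of known strength, and the strongest machine is not exactly at the spectral threshold. Messages are broadcast, and shared randomness is free. With $rKd$ bits in total, the minimax risk converges to the value of a deterministic optimization problem over sequences of $K\times K$ matrices, and a strong converse holds. For $K=1$ and identical machines above the threshold, we solve this problem in closed form. We also find the limit for one-shot protocols. It is attained by averaging projectors built from quantized local eigenvectors. For two or more identical machines above the threshold, it is strictly worse than the interactive limit at every $r>0$.

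## 1 Introduction

The accuracy of principal component analysis (PCA) is known precisely when the dimension $d$ and the sample size grow together. In the spiked covariance model, a sample eigenvector is asymptotically orthogonal to its target below a threshold, and has an explicit limiting angle with it above the threshold (Baik, Ben Arous and Péché, 2005; Paul, 2007).

When the sample is divided among machines, accuracy also depends on how much they communicate. Fan, Wang, Wang and Zhu (2019) let every machine send its top $K$ eigenvectors and apply PCA to the average of the resulting projectors. They prove that these $O(mKd)$ numbers give the full-sample rate when the local samples are large enough. Garber, Shamir and Srebro (2017) and Chen et al. (2022) develop iterative methods, and Alimisis et al. (2021) quantize the iterates. Li, Zhang and Zhou (2025) show that projector averaging loses a constant factor in the proportional regime, and that further rounds remove this loss as the number of machines grows.

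These works analyze particular algorithms. Lower bounds for general protocols usually identify the order of the communication, either for worst-case inputs (Boutsidis, Woodruff and Zhong, 2016) or in statistical models (Zhang et al., 2013; Braverman et al., 2016; Barnes, Han and Özgür, 2020). An exact tradeoff is known for a Gaussian vector in additive Gaussian noise, the quadratic Gaussian CEO problem (Prabhakaran, Tse and Ramchandran, 2004; Oohama, 2005). To our knowledge, no exact tradeoff between bits and risk has been published for distributed PCA. The difficulty is that a machine does not know which part of its covariance matrix is informative. It learns this gradually from the other machines, so the value of its bits changes during the protocol.

We find the exact tradeoff in the Gaussian spiked model with fixed $m$ and $K$, proportional sample sizes, and equal known spikes on each machine. The main result allows arbitrary broadcast messages and any number of rounds, and excludes only the case where the strongest machine is exactly at the threshold. In the optimal protocol, machines take turns sending a quantized correction to a public estimate. If the public error matrix is $D$ and the speaker's own error matrix is $M$, then reducing $D$ to $D'$ costs
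$$\frac d2\log\frac{\det(D-M)}{\det(D'-M)}$$
bits. We prove that no protocol improves on the cheapest sequence of such steps.

The algorithm combines the update of expectation propagation (Minka, 2001; Rangan, Schniter and Fletcher, 2019) with random spherical codes, whose error acts like Gaussian noise (Kipnis and Reeves, 2021). As in Barnes, Han and Özgür (2020), the lower bound follows conditional expectations of score functions. It also uses the idea of removing correlations by revealing a few extra quantities (Montanari, 2008). Its main new step isolates the part of a machine's score that can be described at a given moment. The optimum is approached by ever finer interaction, as in the interactive coding problems of Ma and Ishwar (2013).

Section 2 defines the model and Section 3 gives the algorithm. Section 4 contains the matching bounds and the closed form. Section 5 treats one-shot protocols, Section 6 gives numerical values, and Section 7 discusses limitations. All proofs are in Section 8.

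## 2 Problem setup

For matrices $A,B$ with $d$ rows and a bounded number of columns, write
$$\langle A,B\rangle=A^TB/d,\qquad |A|^2=\operatorname{Tr}\langle A,A\rangle .$$
For a $d\times d$ matrix $H$, let $\tau(H)=\operatorname{Tr}(H)/d$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\log$ has base 2. We write $A\approx B$ if the difference tends to zero in probability as $d\to\infty$. This is measured by $|\cdot|$ for matrices with $d$ rows, and entrywise for matrices of fixed size. "With high probability" means with probability tending to one. A subscript $-\ell$ denotes a sum over all machines other than $\ell$.

Fix $m$ and $K$, and let $U\in\mathbb R^{d\times K}$ have orthonormal columns. Machine $\ell$ holds
$$X^{(\ell)}_i\sim N(0,\,I_d+\theta_\ell UU^T),\qquad i=1,\dots,n_\ell,\qquad n_\ell/d\to\alpha_\ell\in(0,\infty),\tag{2.1}$$
with all observations independent. The $\theta_\ell>0$ are fixed and known. Put $\beta_\ell=\alpha_\ell\theta_\ell^2$. Machine $\ell$ is above the spectral threshold when $\beta_\ell>1$.

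The loss of an estimate $\widehat U$ with orthonormal columns is
$$L=\frac1{2K}\|\widehat U\widehat U^T-UU^T\|_F^2\in[0,1].$$
Set $V=\sqrt d\,U$. As a function of $V$, the likelihood of machine $\ell$ is proportional to $\exp(\frac12\operatorname{Tr}V^TJ_\ell V)$, where
$$J_\ell=\frac{\theta_\ell}{(1+\theta_\ell)d}\sum_{i=1}^{n_\ell}X_i^{(\ell)}X_i^{(\ell)T}.$$

**Definition 2.1.** A *protocol* writes bits on a public board. The board determines the next speaker, whose bit may depend on the board and on its own data. The estimate is a function of the final board. Shared and private randomness are allowed. The protocol has *rate* $r$ if it never writes more than $rKd$ bits.

Equivalently, the machines talk to a server that may forward everything free of charge.

## 3 Methodology

For $x\ge0$, let $F_\ell(x)$ be the largest solution $F\ge0$ of
$$F=\frac{\beta_\ell(x+F)}{1+(1+\theta_\ell)(x+F)},\qquad\text{and set}\qquad M_\ell(x)=\frac1{1+x+F_\ell(x)}.\tag{3.1}$$
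In particular, $F_\ell(0)=(\beta_\ell-1)_+/(1+\theta_\ell)$. This is the usual fixed-point equation of low-rank estimation (Miolane, 2017) with a side channel. If machine $\ell$ also sees $V$ in Gaussian noise at signal-to-noise ratio $x$, its error is $M_\ell(x)$, and its data contribute the precision $F_\ell(x)$. We apply both functions to positive semidefinite matrices through their eigenvalues.

**Definition 3.1.** A *state* is a list $(\Gamma_1,\dots,\Gamma_m)$ of positive semidefinite $K\times K$ matrices. Its sum is $\Gamma$, and its *gaps* are
$$G_\ell=F_\ell(\Gamma_{-\ell})-\Gamma_\ell .$$
A *schedule* starts at the zero state and takes finitely many steps. Each step picks a machine $\ell$ and adds to $\Gamma_\ell$ a matrix $\delta$ with $0\prec\delta\prec G_\ell$. If the final sum is $\Gamma^{\rm end}$, the schedule has *error* $K^{-1}\operatorname{Tr}(I+\Gamma^{\rm end})^{-1}$ and *cost*
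$$\frac1{2K}\Big[\log\det(I+\Gamma^{\rm end})+\sum_{\rm steps}\log\frac{\det G_\ell}{\det(G_\ell-\delta)}\Big].\tag{3.2}$$
For $r>0$, let $L^*(r)$ be the infimum of the error over schedules of cost less than $r$. The empty schedule is allowed.

Here $\Gamma_\ell$ is the precision that machine $\ell$ has already published, and $G_\ell$ is what it could still add.

> **Algorithm 1 (Distributed PCA by quantized corrections).** Take a schedule and merge consecutive steps of the same machine. Start with $d\times K$ matrices $\mu=Y_1=\dots=Y_m=0$. For each step $(\ell,\delta)$, put $D=(I+\Gamma)^{-1}$, $D'=(I+\Gamma+\delta)^{-1}$ and $M=M_\ell(\Gamma_{-\ell})$.
>
> 1. At the first step, machine $\ell$ takes a uniformly random orthonormal basis of the top $K$ eigenspace of $J_\ell$. Let $\mu_\ell$ be this basis times $\sqrt{d(1-M_\ell(0))}$. At later steps, the machine solves
> $$\mu_\ell\big((1+\alpha_\ell\theta_\ell)I+\Gamma_{-\ell}\big)-J_\ell\mu_\ell=Y_{-\ell}.$$
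> 2. Choose $A$ with $A^T(D-M)A=I$ and $A^T(D-D')A=\operatorname{diag}(p_1,\dots,p_K)$. For each $k$, draw a shared codebook of $\lceil(1-p_k)^{-d/2}\rceil$ independent uniform points on $\{c:|c|^2=p_k\}$. Machine $\ell$ sends the index of the point $c_k$ closest to column $k$ of $(\mu_\ell-\mu)A$. Put $C=(c_1,\dots,c_K)A^{-1}$.
> 3. All machines replace $\mu$ by $\mu+C$, and then $Y_\ell$ by $\mu D'^{-1}-Y_{-\ell}$.
>
> Output an orthonormal basis of the column space of $\mu$.

Since $D-M=DG_\ell M$ and $D'-M=D'(G_\ell-\delta)M$, the number of bits is $Kd$ times the cost (3.2), plus $O(1)$.

## 4 Statistical error analysis

In the lemmas below, $U$ is uniformly distributed. Define the local scores and their centered sum by
$$S_\ell=(I-UU^T)J_\ell V,\qquad S=\sum_\ell S_\ell-V .$$
For $x>0$, let
$$R_\ell(x)=\big((1+\alpha_\ell\theta_\ell+x)I-J_\ell\big)^{-1},\qquad Q_\ell(x)=\frac{R_\ell(x)}{M_\ell(x)}-I .$$
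For $\Lambda\succ0$ with spectral decomposition $\sum_kx_kb_kb_k^T$, put
$$\mathcal R_{\ell,\Lambda}(A)=\sum_kR_\ell(x_k)Ab_kb_k^T,\qquad \mathcal Q_{\ell,\Lambda}(A)=\sum_kQ_\ell(x_k)Ab_kb_k^T .$$
After its first step, Algorithm 1 uses $\mu_\ell=\mathcal R_{\ell,\Gamma_{-\ell}}(Y_{-\ell})$.

### 4.1 Analysis of the algorithm

Call a random $d\times K$ matrix $s$ with $|s|=O_P(1)$ *generic for machine $\ell$* if
$$\langle V,Hs\rangle\approx0,\qquad\langle s,Hs\rangle\approx\tau(H)\langle s,s\rangle$$
whenever $H$ is the identity or a product of one or two matrices $R_\ell(x)$ with fixed $x>0$.

**Lemma 1.** *Fix a machine $\ell$ and omit it from $R,\mathcal R,\mathcal Q,F,M$. For each $x>0$, $\|R(x)\|\le2/x$ with high probability. Fix $\Lambda\succ0$ and $\lambda\ge0$, let $|s|=O_P(1)$, and set*
$$Z=\mathcal Q_\Lambda(V\Lambda+s)-VF(\Lambda).\tag{4.1}$$
*Then*
$$\mathcal R_\Lambda(S_\ell+s-V)\approx\mathcal R_\Lambda(V\Lambda+s)-V,\qquad \mathcal Q_\Lambda(S_\ell+s-V)\approx Z-S_\ell.\tag{4.2}$$
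*If $s$ is generic for machine $\ell$, then*
$$\langle V,\mathcal R_\Lambda(V\Lambda+s)\rangle\approx I-M(\Lambda),\qquad\langle V,Z\rangle\approx0,\tag{4.3}$$
$$\|\langle Z,Z\rangle-F(\Lambda)+\lambda F'(\Lambda)\|\le O(1)\,\|\langle s,s\rangle-\Lambda+\lambda I\|+o_P(1).\tag{4.4}$$

**Lemma 2.** *For all $C_0,\eta>0$ there is $c>0$ such that the following holds for large $d$. If $\|\sum_\ell J_\ell\|\le C_0$, and $a\in\mathbb R^d$ is a function of the data with $|a|\le C_0$, then*
$$\mathbb P\big(\|\langle a,S\rangle\|>\eta\mid\text{data}\big)\le e^{-cd}.$$

Together these lemmas show that $\mu_\ell$ has the orthogonality properties of a posterior mean, which gives the upper bound.

**Theorem 1.** *Under (2.1), fix a nonempty schedule. The loss of Algorithm 1 converges in probability to the error of the schedule, uniformly in $U$.*

### 4.2 Analysis of arbitrary protocols

Lemma 2 says that no vector computed from the data correlates with $S$. After multiplication by $Q_\ell(x)$, the same holds for vectors that also use $V$, provided they use only $O(d)$ bits about the data.

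**Lemma 3.** *Let $\Pi$ be a function of the data with $2^{O(d)}$ possible values. Let $\Upsilon$ be a function of $V$ and the data that lies, with high probability, in a fixed set of size $2^{o(d)}$. If $h\in\mathbb R^d$ is a function of $(V,\Pi,\Upsilon)$ with $|h|=O_P(1)$, then for all $\ell$ and $x>0$,*
$$\langle h,Q_\ell(x)S\rangle\approx0 .$$

To see how this is used, suppose the other machines have so far described a part $s$ of their scores. By (4.2) and Lemma 3, whatever machine $\ell$ has described of $S_\ell$ is in effect a description of $Z$. By (4.4), the Gram matrix of $Z$ is about $F_\ell(\langle s,s\rangle)$. Counting spherical caps then gives the cost (3.2).

**Theorem 2.** *Assume (2.1) and $\max_\ell\beta_\ell\ne1$, and let $U$ be uniform. For every sequence of protocols of rate $r$ and every $\varepsilon<L^*(r)$,*
$$\mathbb P(L\le\varepsilon)\to0 .$$

### 4.3 Properties of the optimal error

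Theorems 1 and 2 immediately give the main result.

**Theorem 3.** *Assume (2.1) and $\max_\ell\beta_\ell\ne1$. For every $r>0$,*
$$\lim_{d\to\infty}\ \inf_{\text{protocols of rate }r}\ \sup_U\ \mathbb E L=L^*(r).$$

If every $\beta_\ell<1$, no schedule can take a first step, and $L^*(r)=1$ for all $r$. If one machine is above the threshold, its first message opens a positive gap for every other machine, however weak.

For one component and identical machines, the optimization can be solved.

**Theorem 4.** *Let $K=1$ and $m\ge2$, with $\alpha_\ell=\alpha$, $\theta_\ell=\theta$ and $\beta=\alpha\theta^2>1$. As $w$ ranges over $(\beta,m\beta)$, the graph of $L^*$ is traced by*
$$L^*=\frac1{1+g},\qquad g=\frac{m(w-1)(w-\beta)}{(m-1)(1+\theta)w},\tag{4.5}$$
$$2r=\log\frac{(1+g)w}{\beta}-\frac{m(\beta-1)}{m\beta-1}\log\frac{w-1}{\beta-1}+\frac{m^2\beta-1}{m\beta-1}\log\frac{(m-1)\beta}{m\beta-w}.\tag{4.6}$$

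In this setting $L^*(r)$ decreases to $(1+\theta)/(m\beta+\theta)$, the limiting loss of full-sample PCA. As $r\to\infty$, the excess is of exact order $2^{-2r(m\beta-1)/(m^2\beta-1)}$.

## 5 Extension to one-shot protocols

A protocol is *one-shot* if each machine sends a single message of prescribed length without seeing the other messages. Define
$$L^\circ(r)=\inf\Big\{\frac1{1+\sum_\ell\gamma_\ell}:\ \log\Big(1+\sum_\ell\gamma_\ell\Big)+\sum_\ell\log\frac{F_\ell(0)}{F_\ell(0)-\gamma_\ell}<2r\Big\}.\tag{5.1}$$
The sums run over machines with $\beta_\ell>1$, and $0\le\gamma_\ell<F_\ell(0)$. This is the sum-rate formula of the Gaussian CEO problem with signal-to-noise ratios $F_\ell(0)$.

**Theorem 5.** *Under (2.1), the minimax risk over one-shot protocols of rate $r$ converges to $L^\circ(r)$. If $m\ge2$ and the machines are identical with $\beta>1$, then $L^*(r)<L^\circ(r)$ for all $K$ and $r>0$.*

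In the attaining protocol, the server decodes quantized local eigenvectors $C_\ell$ and takes the top $K$ eigenspace of $\sum_\ell(1+\gamma_\ell)C_\ell C_\ell^T$. For identical machines the optimal weights are equal. The aggregation rule of Fan et al. (2019), with suitable encoding, is then asymptotically optimal among one-shot methods at every rate.

## 6 Numerical illustration

Take $K=1$, $m=10$, $\theta=1$ and $n_\ell=2d$. The table gives the limiting total number of bits, divided by $d$, needed for each loss. The entries are evaluations of (4.6) and (5.1), not simulations.

| Loss | 1/2 | 1/4 | 1/5 | 1/8 | 1/10 |
|---|---|---|---|---|---|
| Interactive | 1.65 | 4.43 | 5.93 | 12.39 | 24.78 |
| One-shot | 2.11 | 7.61 | 12.77 | $\infty$ | $\infty$ |

One-shot protocols of finite rate cannot go below $1/6$. Full-sample PCA has loss $2/21$.

## 7 Discussion

Our results concern a fixed number of machines, Gaussian data and equal spikes within each machine. They count bits and not computation, and the codebooks in Algorithm 1 are exponentially large. For $K>1$, we do not know whether schedules of commuting matrices always suffice. The critical case $\max_\ell\beta_\ell=1$ is also open. There $F_\ell(x)$ grows like $\sqrt x$ for a critical machine, so an unbounded number of very short turns might leave the zero state at finite cost.

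## 8 Proofs and technical lemmas

We use five standard facts.

**(F1) Isotropy.** Condition on variables that determine $V$, the data of machine $\ell$, and a vector $a$ with $|a|=O_P(1)$. Suppose $|W|=O_P(1)$, the columns of $W$ lie in a given subspace of bounded codimension, and the law of $W$ is invariant under rotations of that subspace. Then $\langle a,W\rangle\approx0$ and $W$ is generic for machine $\ell$. This follows from Chebyshev's inequality on the sphere. It applies to $S_{-\ell}$.

**(F2) Caps.** Fix $p\in(0,1)$. A uniform unit vector in dimension $d-O(1)$ has squared projection at least $p$ on a given subspace of bounded positive dimension with probability $(1-p)^{d/2}2^{o(d)}$. This follows from the beta distribution.

**(F3) Concentration** (Meckes, 2019, Chapter 5). Let $O$ be uniform on $SO(n)$, $n\ge3$, and let $f$ be $\kappa$-Lipschitz in Frobenius norm. Then $\mathbb P(|f(O)-\mathbb Ef(O)|>t)\le2e^{-cnt^2/\kappa^2}$ for a universal $c>0$.

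**(F4) The Marchenko–Pastur law** (Bai and Silverstein, 2010). Let $W$ be an $n\times(d-K)$ standard Gaussian matrix with $n/d\to\alpha$, and let $J_0=cW^TW/d$. Then $\|J_0\|\approx c(1+\sqrt\alpha)^2$. For $z$ above this value, $d^{-1}\operatorname{Tr}(z-J_0)^{-1}$ converges to $\int(z-t)^{-1}\nu(dt)$, where $\nu$ is the limiting spectral law. This integral is the unique $M\in(0,1/(c+c\sqrt\alpha))$ with $z=1/M+\alpha c/(1-cM)$.

**(F5) Outliers** (Paul, 2007; Benaych-Georges and Nadakuditi, 2012). If $\beta_\ell>1$, the top $K$ eigenvalues of $J_\ell$ tend to $1+\alpha_\ell\theta_\ell$. Their eigenvectors $\widehat U_\ell$ satisfy $\|U^T\widehat U_\ell\|_F^2\approx K(1-M_\ell(0))$.

### 8.1 Proof of main results

#### 8.1.1 Proof of Lemma 1

Put $c=\theta/(1+\theta)$, $z=1+\alpha\theta+x$ and $q=1-M(x)$. Equation (3.1) says that $F=\beta q/(1+\theta q)$ and $q/M=x+F$. Hence
$$z=\frac1M+\frac{\alpha c}{1-cM},\qquad\frac1M-\frac\beta{1+\theta q}=\frac xq>0.\tag{8.1}$$
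The second relation gives $\beta M^2<(1+\theta q)^2$, which is equivalent to $M<1/(c+c\sqrt\alpha)$. So $z$ lies above the spectral edge, and $M(x)$ is the limit in (F4).

In a basis extending $U$, the data matrix is $(\sqrt{1+\theta}\,\Xi,\ W)$, with $\Xi$ and $W$ independent standard Gaussian matrices. The Schur complement of $z-J_0$ in $z-J_\ell$ is
$$zI-\frac\theta d\,\Xi^T\Big[I+\frac cdW(z-J_0)^{-1}W^T\Big]\Xi\approx\big[z-\theta(\alpha+zM-1)\big]I=\frac xqI .$$
Thus $z-J_\ell\succ0$ with high probability. Applying this at $x/2$ gives $\|R(x)\|\le2/x$. By block inversion and interlacing,
$$\tau(R(x))\approx M(x),\qquad\langle V,R(x)V\rangle\approx(q/x)I.\tag{8.2}$$

Quadratic forms of $R(x)$ are convex in $x$, so we may differentiate these limits, using $R'=-R^2$. Since $q'/M^2=1+F'$, this yields
$$\tau(Q^2)\approx F',\qquad\langle V,(xQ-F)V\rangle\approx0,\qquad\langle V,(xQ-F)^2V\rangle\approx(F-xF')I.\tag{8.3}$$
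By the resolvent identity, $\langle V,R(x)R(x')V\rangle$ also tends to a multiple of $I$.

We have $\langle V,J_\ell V\rangle\approx\alpha\theta I$, so $S_\ell\approx J_\ell V-\alpha\theta V$. Therefore
$$S_\ell+s-V\approx V\Lambda+s-\mathcal R_\Lambda^{-1}(V).$$
This and $M(\Lambda)^{-1}=I+\Lambda+F(\Lambda)$ give (4.2). For generic $s$, (4.3) follows from (8.2) and (8.3).

Finally,
$$Zb_k=\big(x_kQ(x_k)-F(x_k)\big)Vb_k+Q(x_k)sb_k .$$
For generic $s$, entry $(k,k')$ of the Gram matrix of these vectors is
$$\mathbf 1_{k=k'}\big(F(x_k)-x_kF'(x_k)\big)+\tau\big(Q(x_k)Q(x_{k'})\big)\,b_k^T\langle s,s\rangle b_{k'}+o_P(1).$$
Replacing $\langle s,s\rangle$ by $\Lambda-\lambda I$ gives (4.4). ∎

#### 8.1.2 Proof of Lemma 2

Let $J=\sum_\ell J_\ell$. The posterior has density proportional to $\exp(\frac12\operatorname{Tr}V^TJV)$ on $\{V^TV=dI\}$. For a unit vector $b\in\mathbb R^K$, the tangent field $\xi(V)=(I-VV^T/d)ab^T$ has divergence $-(d-K)\langle a,V\rangle b$. Put
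$$\phi=\operatorname{Tr}(\xi^TJV)+\operatorname{div}\xi=d\langle a,S\rangle b+K\langle a,V\rangle b .$$
Integration by parts under the posterior gives
$$\mathbb E[\phi e^{t\phi}]=-t\,\mathbb E[(\partial_\xi\phi)e^{t\phi}].$$
Both $\|\xi\|_F$ and $\|\nabla\phi\|_F$ are $O(\sqrt d)$, so $|\partial_\xi\phi|=O(d)$. Integrating in $t$ gives $\mathbb Ee^{t\phi}\le e^{O(dt^2)}$. Apply Chernoff's bound to each coordinate vector $b$. ∎

#### 8.1.3 Proof of Theorem 1

The algorithm is rotation equivariant in law, so we may take $U$ uniform.

Let $\ell$ be the first speaker; then $\beta_\ell>1$. By (F5), $R_\ell(x)\succeq\widehat U_\ell\widehat U_\ell^T/(x+o_P(1))$. With (8.2), this gives
$$U^T\widehat U_\ell\widehat U_\ell^TU\preceq(1-M_\ell(x)+o_P(1))I\qquad\text{for every }x>0.$$
Comparing traces with (F5) shows that the left side tends to $(1-M_\ell(0))I$. The data depend only on the column space of $V$, so we may choose its basis to make $\langle V,\mu_\ell\rangle\approx I-M$ at the first step. Lemmas 1 and 2 are unaffected by this change of basis.

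Before any step, let $P$ project onto the columns of $V$ and of the earlier corrections $C$. Put $s_k=Y_k-V\Gamma_k$. We prove by induction that the corrections are asymptotically orthogonal, with positive definite limiting Gram matrices, and that
$$PS_k\approx s_k,\qquad\langle s_k,s_{k'}\rangle\approx\mathbf 1_{k=k'}\Gamma_k.\tag{8.4}$$
This holds initially.

*The public estimate.* We have $V-\mu=(V-\sum_ks_k)D\approx-PSD$. By Lemma 2, $V-\mu$ is asymptotically orthogonal to every earlier correction, and hence to $\mu$. Its Gram matrix tends to $D$. Thus
$$\langle\mu,\mu\rangle\approx\langle\mu,V\rangle\approx I-D.\tag{8.5}$$

*The speaker's estimate.* Given $V$ and the earlier corrections, the data sets are independent. Each is invariant under rotations fixing the range of $P$. So (F1) applies to $W=(I-P)S_{-\ell}$. Both $S_{-\ell}$ and $W$ are generic for machine $\ell$, and the cross terms $\langle Hs_{-\ell},W\rangle$ vanish by (F1). Hence $s_{-\ell}\approx S_{-\ell}-W$ is generic.

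After the first step, $\Gamma_{-\ell}\succ0$. By (4.2) and (4.3),
$$\mu_\ell-V\approx\mathcal R_{\ell,\Gamma_{-\ell}}(S-W),\qquad\langle V,\mu_\ell\rangle\approx I-M .$$
By Lemma 2 and (F1), $V-\mu_\ell$ is asymptotically orthogonal to $\mu_\ell$ and to the earlier corrections. Therefore $\xi=\mu_\ell-\mu$ is asymptotically orthogonal to those corrections, and
$$\langle\xi,\xi\rangle\approx\langle\xi,V\rangle\approx D-M .$$
The last display also holds at the first step.

*The update.* By (F2), each $c_k$ is asymptotically $p_k$ times its input column plus a vector with a fresh uniform direction. Hence $C$ is asymptotically orthogonal to the earlier corrections, and $\langle C,C\rangle\approx\langle C,V\rangle\approx D-D'$.

The matrix $s_\ell$ increases by
$$\Delta=CD'^{-1}-(V-\mu)\delta .$$
Using $D-D'=D\delta D'$, we find $\langle V-\mu,\Delta\rangle\approx0$ and $\langle\Delta,\Delta\rangle\approx\delta$. Thus $P\Delta\approx0$, and the step adds the columns of $\Delta$ to the range of $P$. For $k\ne\ell$, (F1) applied to $(I-P)S_k$ gives $\langle\Delta,S_k\rangle\approx0$. Lemma 2, applied to $C$ and $\mu$, then gives
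$$\langle\Delta,S_\ell\rangle\approx\langle\Delta,S\rangle\approx-\delta\langle V,S\rangle=\delta .$$
So the projection of $S_\ell$ on the columns of $\Delta$ is asymptotically $\Delta$. This proves (8.4) for the new state.

At the final state, (8.5) gives $L\approx\operatorname{Tr}(D)/K$. ∎

#### 8.1.4 Proof of Lemma 3

Write $Q=Q_\ell(x)$ and let $w$ be a column of $QS$, regarded as a function of the data and $V$. Lemma 1 with $s=0$ and $\Lambda=xI$, together with (F1) for $S_{-\ell}$, gives $\langle V,w\rangle\approx0$.

Suppose the claim fails. After truncating, rescaling and possibly changing the sign of $h$, we may assume that $|h|\le1$ and that $\mathbb P(\langle h,w\rangle>\varepsilon)$ is bounded away from zero along a subsequence.

Call the data *good* if $\|\sum_kJ_k\|\le C_0$ and $\|Q\|\le C_0$. For large $C_0$ this holds with high probability. For good data, $|w|\le C_1$ for every $V$. Fix a large integer $k$ and then a small $\eta\le1/k$. The constants $C_1,C_2,c_0,c_1$ below do not depend on $k$ or $\eta$.

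For values $(\pi,\upsilon)$ of $(\Pi,\Upsilon)$, consider the data-dependent set
$$\mathcal E_{\pi,\upsilon}=\{V:\langle h(V,\pi,\upsilon),w\rangle>\varepsilon,\ \|\langle V,w\rangle\|\le\eta\}.$$
With probability bounded away from zero, the data are good and the union of $\mathcal E_{\Pi,\upsilon}$ over the $2^{o(d)}$ values of $\upsilon$ has posterior mass bounded away from zero. By pigeonholing, there is a fixed pair $(\pi,\upsilon)$ with the following property. With probability at least $2^{-C_2d}$, the data are good and $\mathcal E_{\pi,\upsilon}$ has posterior mass at least $2^{-o(d)}$.

Draw $V_1,\dots,V_k$ independently from the posterior. Let $w_i$ be the corresponding values of $w$, and let $h_i=h(V_i,\pi,\upsilon)$. Let $P_i$ project onto the columns of the $V_j$ with $j\ne i$. For good data, outside an event of posterior probability $e^{-\Omega(d)}$, we have for all $i\ne j$
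$$|P_iw_i|\le\eta,\qquad|\langle w_i,w_j\rangle|\le\eta,\qquad\langle V_i,(I-P_i)V_i\rangle\succeq c_0^2I.\tag{8.6}$$
The first two bounds follow from Lemma 2, conditionally on the other draws. For the third, the posterior density relative to the uniform law is $e^{O(d)}$. By (F2) and a net in $\mathbb R^K$, the uniform probability of failure is at most $(2c_0)^d2^{o(d)}$, which suffices for small $c_0$.

Consequently, with probability at least $2^{-C_2d-o(d)}$, the data are good, every $V_i$ lies in $\mathcal E_{\pi,\upsilon}$, and (8.6) holds. Let $P$ project onto the columns of all the $V_i$. On this event $|Pw_i|\le\eta+2\eta/c_0\le\varepsilon/2$ for small $\eta$. Hence
$$\sum_i\langle h_i,(I-P)w_i\rangle>\frac{k\varepsilon}2,\qquad\big\|(\langle w_i,w_j\rangle)_{i,j}\big\|\le C_1^2+1.\tag{8.7}$$

Now condition on $V_1,\dots,V_k$. The $h_i$ are fixed, and the law of the data is invariant under rotations $O$ fixing the range of $P$. Such a rotation replaces $w_i$ by $Ow_i$. Under the second condition in (8.7), the function
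$$O\mapsto\sum_i\langle h_i,O(I-P)w_i\rangle$$
has mean zero and Lipschitz constant at most $\sqrt{k(C_1^2+1)}$. By (F3), the event (8.7) has probability at most $2e^{-c_1k\varepsilon^2d}$. For large $k$ this contradicts the lower bound $2^{-C_2d-o(d)}$. ∎

#### 8.1.5 Proof of Theorem 2

Suppose that $\mathbb P(L\le\varepsilon)\ge p>0$ along a subsequence, where $0<\varepsilon<1$. We show that $L^*(r)\le\varepsilon$. By fixing its randomness, assume that the protocol is deterministic. Pad its transcript $\Pi$ to length $B=\lfloor rKd\rfloor$. Fix $\lambda>0$.

**Step 1: refining the transcript.** Start from $\mathcal G_0=\sigma(V)$, under which $\operatorname{vec}S_\ell$ has mean zero and covariance of bounded norm. Reveal the bits one at a time. After a bit of machine $\ell$, repeat the following query as long as the conditional covariance of $\operatorname{vec}S_\ell$ has norm above $\sqrt d$. Choose a leading unit eigenvector $e$ of that covariance by a fixed rule, and reveal $\lfloor e^T\operatorname{vec}S_\ell\rfloor$. Let $\mathcal G_t$ be the information after bit $t$ and its queries, and put
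$$s_\ell(t)=\mathbb E[S_\ell\mid\mathcal G_t].$$

Each revealed quantity is a function of $V$, the past and the speaker's data. Given $V$, every history is therefore a product event. So the data sets are independent given $\mathcal G_t$, also at stopping times, and each bit with its queries changes only the speaker's conditional law.

A query moves the conditional mean by at least $\sqrt d-1/4$ in conditional expected squared Frobenius norm. Martingale increments are orthogonal and $\mathbb E\|S_\ell\|_F^2=O(d)$, so the expected number of queries is $O(\sqrt d)$. With high probability, the record $\Upsilon$ of answers consists of at most $d^{2/3}$ integers in $[-d,d]$. Let $\mathcal U$ be the set of such records; it has size $2^{o(d)}$. The whole history is a function of $(V,\Pi,\Upsilon)$.

Set $t_0=0$. Let $t_j$ be the first time after $t_{j-1}$ at which $|s_\ell(t)-s_\ell(t_{j-1})|^2>\lambda$ for some $\ell$, or $B$ if there is none. Put
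$$\Delta_{\ell j}=s_\ell(t_j)-s_\ell(t_{j-1}).$$
For each $j$, only the last speaker can have $|\Delta_{\ell j}|^2>\lambda$. Since $\sum_{\ell,j}\mathbb E|\Delta_{\ell j}|^2=O(1)$, there is a constant $N$ with $\mathbb P(t_N<B)\le p/2$.

**Step 2: inner products.** Let $t$ be one of $t_0,\dots,t_N,B$. Suppose $|a|=O_P(1)$ and $a$ is determined by $\mathcal G_t$ and the data of machines other than $\ell$. The covariance bound and Chebyshev's inequality give
$$\langle a,S_\ell-s_\ell(t)\rangle\approx0.\tag{8.8}$$
For $k\ne\ell$ and $t\le t'$, it follows that
$$\langle s_\ell(t),s_\ell(t')\rangle\approx\langle s_\ell(t),S_\ell\rangle\approx\langle s_\ell(t),s_\ell(t)\rangle,$$
$$\langle s_\ell(t),s_k(t')\rangle\approx\langle s_\ell(t),S_k\rangle\approx\langle S_\ell,S_k\rangle\approx0 .$$
Thus the $\Delta_{\ell j}$ are asymptotically orthogonal to one another, and $\langle S_\ell,\Delta_{\ell j}\rangle\approx\langle\Delta_{\ell j},\Delta_{\ell j}\rangle$. They are exactly orthogonal to $V$.

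We next show that $s=s_{-\ell}(t)$ is generic for machine $\ell$. The relation $\langle V,Hs\rangle\approx0$ follows from (8.8) and (F1). For the quadratic relation, let $H_0=H-\tau(H)I$, set to zero when $\|H\|$ exceeds a large constant. Fix a unit $b\in\mathbb R^K$ and let $\Omega=\operatorname{Cov}(S_{-\ell}b\mid\mathcal G_t)$. By conditional independence,
$$\mathbb E\big[\langle S_{-\ell}b,H_0S_{-\ell}b\rangle\mid\mathcal G_t,X^{(\ell)}\big]=\langle sb,H_0sb\rangle+\tau(H_0\Omega).$$
The left side tends to zero in $L^1$, by (F1) and bounded moments.

With high probability, $\|\Omega\|_F^2\le m\sqrt d\operatorname{Tr}\Omega\le d^{1.6}$. Given $V$, there are $2^{O(d)}$ possible values of $\Omega$ with $\Upsilon\in\mathcal U$. Fix one that satisfies this bound. The law of $H_0$ given $V$ is invariant under conjugation by rotations $O$ fixing $V$. The function $O\mapsto\operatorname{Tr}(OH_0O^T\Omega)$ has mean $O(d^{0.3})$ and Lipschitz constant $O(d^{0.8})$. By (F3), its absolute value exceeds $\eta d$ with probability at most $2e^{-c\eta^2d^{1.4}}$. A union bound gives $\tau(H_0\Omega)\approx0$. Polarization in $b$ proves that $s$ is generic.

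Now fix any $\Lambda\succ0$, and form $Z$ in (4.1) for machine $\ell$ with $s=s_{-\ell}(t_j)$. For $i\le j$, we apply (4.2), then (8.8) for the machines other than $\ell$, and then Lemma 3:
$$\langle\Delta_{\ell i},Z-S_\ell\rangle\approx\langle\Delta_{\ell i},\mathcal Q_{\ell,\Lambda}(S_\ell+s_{-\ell}(t_j)-V)\rangle\approx\langle\Delta_{\ell i},\mathcal Q_{\ell,\Lambda}(S)\rangle\approx0 .$$
Hence
$$\langle Z,\Delta_{\ell i}\rangle\approx\langle\Delta_{\ell i},\Delta_{\ell i}\rangle\qquad(i\le j).\tag{8.9}$$

Finally, put $\widehat V=\sqrt d\,\widehat U$ and $W=V-\widehat V\langle\widehat V,V\rangle$, so that $L=|W|^2/K$. Lemma 2 and (8.8) give $\langle\widehat V,V-\sum_\ell s_\ell(B)\rangle\approx0$. Therefore
$$\Big\langle W,\ V-\sum_\ell s_\ell(B)\Big\rangle\approx I.\tag{8.10}$$

**Step 3: a deterministic profile.** The finite array consisting of all $\langle\Delta_{\ell j},\Delta_{\ell j}\rangle$ and $\langle V,\widehat V\rangle$ is tight. Restrict its law to the event $\{L\le\varepsilon,\ t_N=B\}$, which has probability at least $p/2$. Pass to a weakly convergent subsequence, and choose a point $((\delta_{\ell j}),A)$ in the support of the limit. Define
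$$\Gamma_\ell^j=\sum_{i\le j}\delta_{\ell i},\qquad\Lambda_{\ell j}=\Gamma^j_{-\ell}+\lambda I,\qquad F_{\ell j}=F_\ell(\Lambda_{\ell j}),\qquad E=I-AA^T .$$
Let $Z_{\ell j}$ be the matrix $Z$ of Step 2 with $\Lambda=\Lambda_{\ell j}$.

Each fixed neighborhood of the chosen point has probability bounded away from zero. By diagonalization, there are events $\mathcal A_d$ of probability at least $1/d$ on which the following hold with uniform $o(1)$ errors:

- the array equals $((\delta_{\ell j}),A)$, $t_N=B$ and $\Upsilon\in\mathcal U$;
- the resolvents in use are bounded;
- the relations of Step 2 and the bound (4.4) hold for these $\Lambda_{\ell j}$.

On $\mathcal A_d$ we therefore have
$$\langle Z_{\ell j},Z_{\ell j}\rangle=F_{\ell j}-\lambda F_\ell'(\Lambda_{\ell j})+o(1).\tag{8.11}$$
Since $F_\ell'>0$ by Lemma 5, Bessel's inequality and (8.9) imply $\Gamma_\ell^j\prec F_{\ell j}$. By (8.10), the joint Gram matrix of $W$ and $V-\sum_\ell s_\ell(B)$ tends to
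$$\begin{pmatrix}E&I\\I&I+\Gamma^N\end{pmatrix}\succeq0,\qquad\Gamma^N=\sum_\ell\Gamma^N_\ell .$$
Thus
$$(I+\Gamma^N)^{-1}\preceq E\preceq I,\qquad\operatorname{Tr}E\le K\varepsilon.\tag{8.12}$$

**Step 4: counting.** Write $\delta_{\ell j}=\sum_kb_{\ell jk}b_{\ell jk}^T$ with nonzero orthogonal vectors $b_{\ell jk}$. On $\mathcal A_d$, the vectors $\Delta_{\ell j}b_{\ell jk}/\|b_{\ell jk}\|^2$ are asymptotically orthonormal for $\langle\cdot,\cdot\rangle$. Gram–Schmidt turns them into an orthonormal family $e_{\ell jk}$. This family is orthogonal to $V$, is determined by $(V,\Pi,\Upsilon)$, and satisfies
$$\Big|\Delta_{\ell j}-\sum_ke_{\ell jk}b_{\ell jk}^T\Big|=o(1).$$
Use these sums in place of the increments in the definition of $Z_{\ell j}$. This changes $Z_{\ell j}$ by $o(1)$. By (8.9) and (8.11), on $\mathcal A_d$,
$$\langle Z_{\ell j},Z_{\ell j}\rangle\preceq F_{\ell j},\qquad\langle Z_{\ell j},e_{\ell ik}\rangle=b_{\ell ik}+o(1)\quad(i\le j).\tag{8.13}$$

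Fix $V$ and candidate values $(\pi,\upsilon)$, without conditioning on $(\Pi,\Upsilon)=(\pi,\upsilon)$. The vectors $e_{\ell jk}$ are now fixed, and (8.13) for machine $\ell$ is an event concerning only its own data. These $m$ events are independent given $V$.

Rotate the data of machine $\ell$ by a uniform rotation that fixes $V$ and the other machines' vectors $e_{\ell'jk}$. This preserves the law of the data and rotates every $Z_{\ell j}$. Equivalently, it makes machine $\ell$'s own vectors a uniform orthonormal family in the complementary subspace. By Lemma 4, the event for machine $\ell$ has probability at most
$$2^{o(d)}\prod_j\left(\frac{\det(F_{\ell j}-\Gamma_\ell^j)}{\det(F_{\ell j}-\Gamma_\ell^{j-1})}\right)^{d/2}.$$
The same lemma shows that $\langle V,\widehat V(\pi)\rangle=A+o(1)$ has probability at most $2^{o(d)}(\det E)^{d/2}$.

Sum over the $2^{B+o(d)}$ pairs $(\pi,\upsilon)$. Since $\mathbb P(\mathcal A_d)\ge1/d$, we obtain
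$$-\log\det E+\sum_{\ell,j}\log\frac{\det(F_{\ell j}-\Gamma_\ell^{j-1})}{\det(F_{\ell j}-\Gamma_\ell^j)}\le2Kr.\tag{8.14}$$
Such a profile exists for every $\lambda>0$. Lemma 6 gives $L^*(r)\le\varepsilon$. ∎

#### 8.1.6 Proof of Theorem 4

Write $\gamma_\ell=\Gamma_\ell$. Interpolate a schedule linearly and parametrize it by $x=\sum_\ell\gamma_\ell\in[0,g]$. On the domain where $0\le y\le x$ and $F(x-y)>y$, put
$$\varphi(x,y)=\frac1{F(x-y)-y}.$$
All the points $(x,\gamma_\ell(x))$ lie in this domain. The cost is
$$\frac12\log(1+g)+\frac1{2\ln2}\sum_\ell\int\varphi(x,\gamma_\ell)\,d\gamma_\ell .$$
Define
$$\Phi(x,y)=\int_0^y\varphi(x,t)\,dt,\qquad\Psi(x,y)=-\partial_x\Phi(x,y)=\int_0^yF'(x-t)\varphi(x,t)^2\,dt .$$
Since $F$ is increasing and concave by Lemma 5, both integrands increase in $t$. So $\Phi$ and $\Psi$ are convex in $y$. The chain rule gives
$$\int\varphi(x,\gamma_\ell)\,d\gamma_\ell=\Phi(g,\gamma_\ell(g))+\int_0^g\Psi(x,\gamma_\ell(x))\,dx .$$
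By Jensen's inequality, the sum over $\ell$ is at least its value on the path $\gamma_\ell=x/m$, which also lies in the domain. Round-robin schedules with small steps approach that path. The infimal cost for error $1/(1+g)$ is therefore
$$\frac12\log(1+g)+\frac1{2\ln2}\int_0^g\frac{dx}{F((m-1)x/m)-x/m}.\tag{8.15}$$

Substitute $w=1+(1+\theta)(y+F(y))$, where $y=(m-1)x/m$. By (3.1),
$$F(y)=\frac{\beta(w-1)}{(1+\theta)w},\qquad y=\frac{(w-1)(w-\beta)}{(1+\theta)w}.$$
This gives (4.5), with $w=\beta$ at $x=0$. The denominator in (8.15) is positive exactly when $w<m\beta$. The differential being integrated becomes
$$\frac{m(w^2-\beta)\,dw}{w(w-1)(m\beta-w)}=\Big[\frac1w-\frac{m(\beta-1)}{(m\beta-1)(w-1)}+\frac{m^2\beta-1}{(m\beta-1)(m\beta-w)}\Big]dw .$$
Integration gives (4.6). The cost increases continuously from $0$ to $\infty$ on $(\beta,m\beta)$, which determines $L^*$. ∎

#### 8.1.7 Proof of Theorem 5

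*Lower bound.* Write the messages one after another, and repeat the proof of Theorem 2 with $N=1$ and $t_1=B$. Now $\Delta_{\ell1}$ is a function of $V$ and the data of machine $\ell$. So (F1) gives $\langle\Delta_{\ell1},Q_\ell(\lambda)S_{-\ell}\rangle\approx0$, and (8.9) holds with $s=0$ and $\Lambda=\lambda I$. Steps 3 and 4 then give (8.12) and (8.14) with $F_{\ell1}=F_\ell(\lambda)I$.

Put $\gamma_\ell=\operatorname{Tr}(\delta_{\ell1})/K$, and write it as $F_\ell(\lambda)(1-4^{-r_\ell})$ with $r_\ell\ge0$. Jensen's inequality gives
$$\frac12\log\frac1\varepsilon+\sum_\ell r_\ell\le r,\qquad\frac1\varepsilon\le1+\sum_\ell F_\ell(\lambda)(1-4^{-r_\ell}).$$
By compactness, these inequalities also have a solution at $\lambda=0$. Decrease the $\gamma_\ell$ until $1+\sum_\ell\gamma_\ell$ is slightly below $1/\varepsilon$. This shows that $L^\circ(r)\le\varepsilon$.

*Upper bound.* Fix a feasible point of (5.1), and omit machines with $\gamma_\ell=0$. Machine $\ell$ quantizes each vector of a random orthonormal basis of its top $K$ eigenspace. It uses a fresh shared codebook of $\lceil(1-p_\ell)^{-d/2}\rceil$ uniform points on $\{|c|=1\}$, where
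$$1-p_\ell=\frac{F_\ell(0)-\gamma_\ell}{F_\ell(0)(1+\gamma_\ell)}.$$
Let $C_\ell$ collect the chosen points. By (F1), (F2) and the start of Section 8.1.3,
$$\sqrt{1+\gamma_\ell}\,C_\ell O_\ell\approx\sqrt{\gamma_\ell}\,V+N_\ell .$$
Here the $O_\ell$ are orthogonal $K\times K$ matrices, and the columns of $V$ and the $N_\ell$ are asymptotically orthonormal.

The joint Gram matrix of the left sides tends to $(I+aa^T)\otimes I_K$, where $a_\ell=\sqrt{\gamma_\ell}$. Put $g=\sum_\ell\gamma_\ell$. The top $K$ eigenspace of $\sum_\ell(1+\gamma_\ell)C_\ell C_\ell^T$ is thus asymptotically spanned by $gV+\sum_\ell\sqrt{\gamma_\ell}N_\ell$. Its loss tends to $1/(1+g)$.

To save bits, each machine sends only a shared random hash of each index, as in Wyner and Ziv (1976). The server decodes the machines in order. If the earlier machines have total precision $g'$, each column of $C_\ell$ has limiting squared projection
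$$\rho=\frac{\gamma_\ell g'}{(1+\gamma_\ell)(1+g')}$$
on their estimated subspace. That subspace is independent of machine $\ell$'s codebooks. By (F2), the expected number of codewords with squared projection at least $\rho-\eta$ is at most $2^{o(d)}\{(1-\rho+\eta)/(1-p_\ell)\}^{d/2}$. Hence decoding succeeds with high probability once the hash length, divided by $d$, exceeds
$$\frac12\log\frac{1-\rho}{1-p_\ell}=\frac12\log\frac{1+g'+\gamma_\ell}{1+g'}+\frac12\log\frac{F_\ell(0)}{F_\ell(0)-\gamma_\ell}$$
by a fixed amount. Summing over machines gives (5.1). The protocol is equivariant in law, so its risk does not depend on $U$.

*Strictness.* For identical machines, convexity makes equal $\gamma_\ell$ optimal in (5.1). The resulting cost is (8.15) with $F((m-1)x/m)$ replaced by $F(0)$, which is strictly larger for $g>0$. Scalar schedules multiplied by $I_K$ approach the cost (8.15) for every $K$. ∎

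### 8.2 Technical lemmas

#### 8.2.1 Tail bounds

**Lemma 4.** *Fix $b_1,\dots,b_n\in\mathbb R^K$ and symmetric matrices $F_1,\dots,F_n$ such that $G_i:=F_i-\sum_{k<i}b_kb_k^T\succ b_ib_i^T$. Let $Z_i$ be deterministic $d\times K$ matrices with $\langle Z_i,Z_i\rangle\preceq F_i$. Let $e_1,\dots,e_n$ be a uniform family, orthonormal for $\langle\cdot,\cdot\rangle$, in a subspace of bounded codimension. If $\eta_d\to0$, then uniformly in the $Z_i$,*
$$\mathbb P\big(\|\langle Z_i,e_k\rangle-b_k\|\le\eta_d\text{ for all }k\le i\big)\le2^{o(d)}\prod_i\left(\frac{\det(G_i-b_ib_i^T)}{\det G_i}\right)^{d/2}.$$

*Proof.* Condition on $e_1,\dots,e_{i-1}$ satisfying their constraints. Put $p=b_i^TG_i^{-1}b_i$, so that $1-p$ is the $i$th determinant ratio. Let $a$ be the projection of $Z_iG_i^{-1}b_i$ onto the subspace from which $e_i$ is drawn. Bessel's inequality gives $|a|^2\le p+o(1)$, while the event requires $\langle a,e_i\rangle=p+o(1)$. By (F2), its conditional probability is at most $2^{o(d)}(1-p)^{d/2}$. Multiply over $i$. ∎

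#### 8.2.2 Matrix analysis

**Lemma 5.** *Each $F_\ell$ is continuous, operator monotone and operator concave on $[0,\infty)$, and $F_\ell'>0$ on $(0,\infty)$. For $A\succeq0$ and $\|T\|\le1$,*
$$F_\ell(TAT^T)\succeq TF_\ell(A)T^T .$$

*Proof.* Continuity follows from the quadratic equation (3.1). By (8.1) and (F4), $M(x)=\int(x+t)^{-1}\tilde\nu(dt)$ for a nondegenerate probability measure $\tilde\nu$ on $[0,\infty)$. Cauchy–Schwarz gives $F'=-M'/M^2-1>0$. It also shows that $F=1/M-1-x$ maps the upper half-plane into itself. By Löwner's theorem, $F$ is operator monotone. A continuous nonnegative operator monotone function on $[0,\infty)$ is operator concave and satisfies the stated contraction inequality (Bhatia, 1997, Chapter V). ∎

**Lemma 6.** *Let $\max_\ell\beta_\ell\ne1$ and $0<\varepsilon<1$. Suppose that for every $\lambda>0$ there are finitely many $\delta_{\ell j}\succeq0$ and a matrix $E$ satisfying $\Gamma_\ell^j\prec F_{\ell j}$, (8.12) and (8.14), in the notation of Step 3. Suppose also that for each $j$, at most one $\ell$ has $\operatorname{Tr}\delta_{\ell j}>\lambda$. Then $L^*(r)\le\varepsilon$.*

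*Proof.* For $A\succ\delta\succeq0$,
$$\ln\frac{\det A}{\det(A-\delta)}=\int_0^1\operatorname{Tr}\big[(A-u\delta)^{-1}\delta\big]\,du,\tag{8.16}$$
which is decreasing in $A$.

For each $j$, add the increments $\delta_{\ell j}$ one at a time, starting with the one of largest trace. When machine $\ell$ moves, the current state satisfies $\Gamma_{-\ell}^j+\lambda I\preceq\Gamma_{-\ell}+m\lambda I$. By Lemma 5,
$$F_{\ell j}-\Gamma_\ell^{j-1}\preceq G_\ell+\omega I,\qquad\omega=\max_\ell\{F_\ell(m\lambda)-F_\ell(0)\},$$
where $G_\ell$ is the current gap. Thus $G_\ell+\omega I\succ\delta$ at each step, and
$$-\log\det E+\sum_{\rm steps}\log\frac{\det(G_\ell+\omega I)}{\det(G_\ell+\omega I-\delta)}\le2Kr.\tag{8.17}$$
Note that $\omega\to0$ as $\lambda\to0$. By (8.12), $0\preceq E^{-1}-I\preceq\Gamma^N$, and $E^{-1}-I$ has an eigenvalue at least $g:=1/\varepsilon-1>0$.

Suppose first that every $\beta_\ell<1$. Equation (3.1) gives $F_\ell(x)\le\kappa x$ with $\kappa=\max_\ell\beta_\ell/(1-\beta_\ell)$. Hence $G_\ell\preceq\kappa\operatorname{Tr}(\Gamma)I$. By (8.16), the sum in (8.17) is at least $\int_0^g(\kappa x+\omega)^{-1}dx$. This diverges as $\omega\to0$, so this case cannot occur.

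We may therefore assume $\beta_1>1$. Let $P$ be the state with $P_1=pI$, where $p=F_1(0)/2$, and with all other entries zero. All its gaps are at least $cI$ for some $c>0$. Fix $t\in(0,1)$ and a small $a>0$, and choose $\lambda$ so that $\omega\le ac/2$.

Using the pseudoinverse, set $T=\{t(E^{-1}-I)\}^{1/2}\{(\Gamma^N)^\dagger\}^{1/2}$. Then $\|T\|\le1$ and $T\Gamma^NT^T=t(E^{-1}-I)$. Form a new path by first moving from zero to $aP$, and then following the states
$$\widetilde\Gamma_\ell=aP_\ell+(1-a)T\Gamma_\ell T^T .$$
Its increments are $\tilde\delta=(1-a)T\delta T^T$. By Lemma 5, its gaps satisfy
$$\widetilde G_\ell\succeq acI+(1-a)TG_\ell T^T\succeq(1-a)T(G_\ell+\omega I)T^T+\tfrac{ac}2I .$$
In particular $\widetilde G_\ell\succ\tilde\delta$. For $A\succ0$, $\eta>0$ and any square matrix $W$, we have $W^T(WAW^T+\eta I)^{-1}W\preceq A^{-1}$. Apply this in (8.16) with $W=\sqrt{1-a}\,T$ and $A=G_\ell+\omega I-u\delta$. It shows that no step contributes more to the sum in (3.2) than its counterpart does in (8.17). The initial step contributes $-K\log(1-a/2)$.

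The final sum is $\widetilde\Gamma=apI+(1-a)t(E^{-1}-I)$. It satisfies $I+\widetilde\Gamma\succeq(1-a)tE^{-1}$ and
$$\log\det(I+\widetilde\Gamma)\le-\log\det E-\log\frac{1+g}{1+tg}+K\log(1+ap).$$
For small $a$, the new path therefore has cost less than $r$ and error at most $\varepsilon/\{(1-a)t\}$. Adding an arbitrarily small multiple of $I$ to each increment makes it a schedule and preserves the strict inequalities. Let $a\to0$ and then $t\to1$. ∎
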